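\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Qbf}{\mathbf Q}
\newcommand{\Vbf}{\mathbf V}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\Send}{\mathsf{Send}}
\newcommand{\Flood}{\mathsf{Flood}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
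\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Exact Distributed Q-Learning with Polynomial Overhead\\ under Locally Bounded Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider distributed Q-learning by $n$ agents when an adversary may corrupt $F$ links \emph{at every agent} and may choose new links in every round. Existing exact algorithms bound the total number of attacked links and need many common neighbors, while trimming algorithms on robust graphs reach only a neighborhood of the optimum. We prove that robustness $O(F\log n)$ suffices for almost sure convergence to the optimal value functions, with $O(\log n)$-bit messages and polynomial overhead. More generally, on every known network we obtain deterministic polynomial-time reliable communication against locally bounded Byzantine links, Byzantine agents, or both, within a factor $O(\log n)$ of the best resilience of any protocol. The method replaces common neighbors by overlapping relay distributions, and an entropy argument shows that $O(\log n)$ levels of relaying always connect the network. For link attacks, a quasi-polynomial variant handles unknown, time-varying graphs. Finally, an unbounded loss is unavoidable: unless $\mathrm P=\mathrm{UP}$, no polynomial-time protocol comes within any constant factor of the optimal resilience.
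\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL), agents with private costs seek a policy that is optimal for their average cost. The QD-learning algorithm~\cite{kar} finds one by mixing Q-values over a communication network, which exposes it to corrupted messages. The usual defense is to discard extreme values on an $r$-robust graph~\cite{leblanc,xie}. This defense biases the limit, and some bias is unavoidable when the agents themselves are Byzantine~\cite{hairi}.

Lee and Panagou~\cite{lee1,lee2} showed that the bias can be removed when only links are attacked. Their agents validate a message by comparing copies relayed through common neighbors, on graphs that they call $(r,r')$-redundant. They also asked how this condition relates to robustness. Their adversary controls $F$ links in the whole network, as in the work on resilient broadcast and compilers~\cite{pelc,hitron,fp23}. Such a budget must stay below half the minimum degree, however large the network is. A main appeal of robust graphs is that they support \emph{local} budgets, under which the number of faults grows with the network. Can learning on such graphs be both exact and efficient under a local budget?

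The obstacle is reliable communication. Voting over disjoint paths fails, because one matching can hit any number of internally disjoint paths of length at least three. Fischer and Parter~\cite{fp25} gave fast protocols against locally bounded, mobile link attacks on the complete graph. For locally bounded Byzantine agents, certified propagation~\cite{koo,pelcpeleg} is efficient, but it can stop one hop from the source even on highly robust graphs. Pagourtzis, Panagiotakos and Sakavalas~\cite{pps} reached the optimal resilience on known graphs by propagating messages along exponentially many paths. To our knowledge, no polynomial-time protocol was known to approach the optimal resilience on general graphs in either model.

In this work, we give such a protocol and use it for exact learning. We also show that no efficient protocol can come within a constant factor of the optimum.

\textit{Contributions:}
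\begin{itemize}
\item We introduce relay hierarchies, a multi-level analogue of two-hop redundancy. They give polynomial-time reliable communication on every known graph, within a factor $O(\log n)$ of the optimal local budgets for links and agents. Learning is then exact whenever no agent is Byzantine (Theorem~\ref{thm:main}).
\item We construct these hierarchies on all graphs of robustness $O(F\log n)$, including graphs with no two-hop redundancy. For link attacks, we remove the knowledge of the graph at quasi-polynomial cost (Theorem~\ref{thm:unknown}).
\item We prove that, unless $\mathrm P=\mathrm{UP}$, the logarithmic factor cannot be replaced by any constant, for links or for agents (Theorem~\ref{thm:hard}). Thus there are networks on which the optimal policy can be learned with an arbitrarily large constant safety margin, but not in polynomial time.
\end{itemize}

\section{Problem Statement}
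Logarithms are in base $2$, $H$ is the Shannon entropy, and $\triangle$ is the symmetric difference. The point mass at $v$ is $\mathbf e_v$. The overlap of two distributions is $\ov(\mu,\nu)=\sum_i\min\{\mu(i),\nu(i)\}$.

The agents form a simple, connected, undirected graph $\Gcal=(\Vcal,\Ecal)$ with $\Vcal=\{1,\dots,n\}$ and $n\ge2$. The neighbor set of $i$ is $\Ncal_i$, and $\delta(\Scal)$ is the set of edges with exactly one end in $\Scal$. Communication proceeds in synchronous rounds, at least one per learning step. An agent may send different messages to different neighbors, and it knows which neighbor is at the other end of each of its links. Except in Section~\ref{sec:unknown}, the graph is fixed and known to the agents.

A set $\Acal\subseteq\Vcal$ is \emph{$d$-local} if $|\Ncal_i\cap\Acal|\le d$ for every $i\in\Vcal$. A set $\Bcal\subseteq\Ecal$ is \emph{$d$-local} if every agent is incident to at most $d$ of its edges.

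\begin{definition}[Local Attack]
In an \textbf{$(F_a,F_e)$-local attack}, the agents of a fixed $F_a$-local set $\Acal$ are Byzantine and behave arbitrarily. The other agents are \textbf{normal}. In addition, in every round the adversary chooses an $F_e$-local set of edges and alters or drops the messages on them, in both directions. An \textbf{$F$-local edge attack} is a $(0,F)$-local attack.
\end{definition}

The adversary is computationally unbounded and sees all states and messages. The agents know $F_a$ and $F_e$. An $F$-local edge attack can corrupt up to $nF/2$ edges per round. The bound on $\Acal$ applies to every neighborhood, as in~\cite{koo,pelcpeleg}, whereas~\cite{leblanc} imposes it only on the neighborhoods of normal agents.

\begin{definition}[Separator and Cut Degree]
A \textbf{$\lambda$-separator} consists of a $\lambda F_a$-local set of agents and a $\lambda F_e$-local set of edges whose joint removal leaves at least two components. The \textbf{cut degree} $\rho(\Gcal)$ is the least $d$ such that $\delta(\Scal)$ is $d$-local for some $\emptyset\ne\Scal\subsetneq\Vcal$.
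\end{definition}

Such cuts are called $d$-cuts in~\cite{gomes}. If there is a $1$-separator, the adversary can silence it and no protocol can communicate across it. Hence a protocol that works whenever there is no $\lambda$-separator is within a factor $\lambda$ of the optimal resilience.

The environment is a Markov decision process with finite state and action sets $\Xcal,\Ucal$, transition probabilities $p^u_{xx'}$, and discount factor $\gamma\in(0,1)$. At step $t$, agent $i$ observes the state $x_t$, the action $u_t$, its own cost $c^i_t$, and the next state. We make the usual assumptions of Q-learning.

\begin{assumption}\label{assum:mdp}
Given the history $\Fcal_t$ up to $(x_t,u_t)$, the next state has law $p^{u_t}_{x_t\cdot}$, and the cost $c^i_t$ of a normal agent has mean $\bar c^i(x_t,u_t)$ and uniformly bounded variance. Almost surely, every state-action pair occurs infinitely often. If $F_a>0$, the means lie in a known interval $[0,c_{\max}]$.
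\end{assumption}

Let $\bar c$ be the average of $\bar c^i$ over the normal agents. The optimal value functions $\Qbf^*$ and $\Vbf^*$ are defined by
\begin{align*}
Q^*_{x,u}=\bar c(x,u)+\gamma\sum_{x'}p^u_{xx'}V^*_{x'},\qquad V^*_x=\min_uQ^*_{x,u}.
\end{align*}

\begin{problem}\label{prob}
For local budgets as large as the graph permits, design an algorithm with polynomial communication and computation overhead under which every agent learns $\Qbf^*$ exactly when $\Acal=\emptyset$, and every normal agent learns it as accurately as possible otherwise.
\end{problem}

\section{Relay Q-Learning}
Throughout, we use the constants
\begin{align}\label{eq:const}
J=\left\lceil\tfrac97\log n\right\rceil,\quad\varepsilon=\frac1{84J},\quad\omega=\frac1{20},\quad k=n^3.
\end{align}

\subsection{The Learning Algorithm}
Algorithm~\ref{alg:learn} runs two processes concurrently. The first repeatedly broadcasts the empirical mean costs of all agents. The second is ordinary Q-learning with the most recent estimate $\tilde c^i$ of the team cost. An epoch may span many learning steps, so one round per step is enough. The rest of this section builds the broadcast in line~3.

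\begin{algorithm}
\caption{Relay Q-Learning at agent $i$}\label{alg:learn}
\tcp{Communication; initially $\tilde c^i=0$}
\For{epoch $m=1,2,\dots$}{
Take the table of own empirical mean costs ($0$ for unvisited pairs), clip it to $[-2^m,2^m]$, and round it to multiples of $2^{-m}$\;
For $s=1,\dots,n$, take part in the broadcast of the table of agent $s$\;
Set $\tilde c^i$ to the average of the $n$ tables, each clipped to $[0,c_{\max}]$ if $F_a>0$\;
}
\tcp{Learning}
\For{step $t=0,1,\dots$}{
Let $(x,u)=(x_t,u_t)$, and let $1/\alpha$ be the number of visits to $(x,u)$, including this one\;
$Q^i_{x,u}\gets(1-\alpha)Q^i_{x,u}+\alpha\big(\tilde c^i(x,u)+\gamma\min_{u'}Q^i_{x_{t+1},u'}\big)$\;
}
\end{algorithm}

\subsection{Relay Hierarchies}
Fix a source $s$. We first define a way to move symbols across one cut while losing only a small fraction of them.

\begin{definition}[Bridge]\label{def:bridge}
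Let $v\in\Scal$ and $s\notin\Scal$. Consider a nonempty list $\Dcal$ of at most $n^2$ \textbf{entries} $(a,b)$, each an edge with $a\in\Scal$ and $b\notin\Scal$. The list is partitioned into nonempty batches, and no edge occurs twice in one batch. A \textbf{run} of $\Dcal$ spends one round on each batch and carries at most one symbol across each entry, in either direction. An entry is \textbf{spoiled} in a run if one of its ends is Byzantine or its edge is attacked in its round. We call $\Dcal$ a \textbf{bridge for $(v,\Scal,s)$} if, whenever $v$ and $s$ are normal, at most $\varepsilon|\Dcal|$ entries are spoiled in any run.
\end{definition}

Under an $F$-local edge attack with $F\ge1$, any $84JF$ edges of $\delta(\Scal)$ that share an agent form a bridge with one batch. We call it a \emph{star bridge}. Its center may lie on either side of the cut.

A bridge does not by itself deliver a message, because the symbols may end up scattered over agents that cannot yet compare them. We therefore keep track of where each agent can scatter its symbols.

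\begin{definition}[Relay Hierarchy]\label{def:hier}
A \textbf{relay hierarchy rooted at $s$} consists of distributions $\mu_v^\ell$ on $\Vcal$, for $v\in\Vcal$ and $0\le\ell\le J$, built as follows. Let $\mu^0_v=\mathbf e_v$ and
\begin{align*}
\Scal_v^\ell=\{w\in\Vcal\mid\ov(\mu_v^\ell,\mu_w^\ell)\ge\omega\}.
\end{align*}
If $s\in\Scal_v^{\ell-1}$, then $\mu_v^\ell=\mathbf e_s$. Otherwise the hierarchy specifies a bridge $\Dcal_v^\ell$ for $(v,\Scal_v^{\ell-1},s)$, and
\begin{align}\label{eq:mix}
\mu_v^\ell=\frac1{|\Dcal_v^\ell|}\sum_{(a,b)\in\Dcal_v^\ell}\frac{\mu_v^{\ell-1}+\mu_b^{\ell-1}}2 .
\end{align}
Agents $v$ and $w$ are \textbf{$\ell$-linked} if $w\in\Scal_v^\ell$.
\end{definition}

Being $\ell$-linked is reflexive and symmetric. In particular, $\mu_s^\ell=\mathbf e_s$ for all $\ell$.

The distribution $\mu^\ell_v$ is the law of the endpoint of a random \emph{walk} that starts at $v$ and makes one \emph{move} in each layer $h=\ell,\dots,1$. Suppose the walk enters layer $h$ at agent $i$. If $s\in\Scal_i^{h-1}$, it \emph{jumps} to $s$. Otherwise it \emph{stays} with probability $1/2$, and with probability $1/2$ it picks a uniform entry $(a,b)$ of $\Dcal_i^h$ and \emph{crosses} to $b$. A \emph{route} for $(v,w)$ is a pair of possible walks, one from $v$ and one from $w$, with the same endpoint.

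\begin{remark}
Overlap plays the role that common neighbors play in~\cite{lee1}. Sending coded pieces through intermediate agents goes back to~\cite{valiant,rabin}, and it is the basic step of~\cite{fp25} on the complete graph. Here each level uses the links of the lower levels, which are error-free, to reach its bridges. The entropy potential below is in the spirit of the analysis of the cut-matching game in~\cite{kkov}. \hfill$\bullet$
\end{remark}

\subsection{Sufficient Conditions for Relay Q-Learning}
Three lemmas lead to the main theorem. The first shows that $J$ levels suffice, whatever the diameter of the graph and whichever bridges are chosen.

\begin{lemma}\label{lem:entropy}
In every relay hierarchy rooted at $s$, every agent is $J$-linked to $s$.
\end{lemma}
\begin{proof}
Let $g=0.83$, and suppose that $\ov(\mu,\nu)<\omega$. Draw a fair bit $Z$, and then draw $Y$ from $\mu$ if $Z=0$ and from $\nu$ if $Z=1$. The best guess of $Z$ from $Y$ errs with probability $\ov(\mu,\nu)/2<1/40$. The binary entropy of $1/40$ is below $0.17$, so Fano's inequality gives
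\begin{align}\label{eq:gain}
H\Big(\frac{\mu+\nu}2\Big)-\frac{H(\mu)+H(\nu)}2=1-H(Z\mid Y)\ge g.
\end{align}

Define the concave function $\Phi(\mu)=H(\mu)+gJ\mu(s)$. We show by induction that $\Phi(\mu_v^\ell)\ge g\ell$ for all $v$ and all $\ell\le J$. This is clear for $\ell=0$, and also when $\mu_v^\ell=\mathbf e_s$. In the remaining case, each $b$ in~\eqref{eq:mix} lies outside $\Scal_v^{\ell-1}$. By~\eqref{eq:gain} and the induction hypothesis, each distribution averaged in~\eqref{eq:mix} has $\Phi\ge g(\ell-1)+g$. Concavity completes the induction.

If $v$ is not $J$-linked to $s$, then $\mu_v^J(s)=\ov(\mu_v^J,\mathbf e_s)<\omega$. Hence $gJ\le\Phi(\mu_v^J)<\log n+gJ\omega$. This contradicts $g(1-\omega)J\ge0.7885\cdot\frac97\log n>\log n$.
\end{proof}

\begin{lemma}\label{lem:routes}
Let $v$ and $w$ be $\ell$-linked, with $\ell\ge1$. One can compute in polynomial time a list of $2k$ routes for $(v,w)$ with the following property. A move that the random walk from $v$ makes with probability $p$ is used by at most $\lceil40kp\rceil$ of the walks from $v$ in the list, and likewise for $w$.
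\end{lemma}
\begin{proof}
Form a layered network for the walk from $v$, with a copy of $\Vcal$ before and after each layer and an arc of capacity $\lceil40kp\rceil$ for each move. Different entries give different arcs. Form the same network for $w$, reverse it, and identify the two copies of $\Vcal$ that hold the endpoints.

Send $40k\min\{\mu_v^\ell(i),\mu_w^\ell(i)\}$ units of flow through each endpoint $i$. On each side, divide this amount among the walks ending at $i$ in proportion to their probabilities. Each walk carries at most $40k$ times its probability, so the flow is feasible. Its value is at least $40k\omega=2k$. As the capacities are integers, a maximum-flow computation gives an integral flow of value $2k$, which decomposes into the required routes.
\end{proof}

A \emph{symbol} is an element of a fixed prime field of size between $2k$ and $4k$, and a \emph{block} is a sequence of $k$ symbols. The Reed--Solomon code maps a block to $2k$ symbols and corrects up to $k/2$ errors in polynomial time~\cite{codes}.

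Algorithm~\ref{alg:send} serves a list of \emph{requests}, each of which asks to move one block from an agent $v$ to an $\ell$-linked agent $w$. For $\ell=0$ we have $v=w$, and $\Send_0$ does nothing. The schedule of all transmissions depends only on the hierarchy and the list of pairs, so every agent computes it and messages need no headers. Missing or malformed symbols, and blocks that fail to decode, are read as zero.

\begin{algorithm}
\caption{$\Send_\ell$ for $\ell\ge1$}\label{alg:send}
For each request $(v,w)$, agent $v$ encodes its block and assigns one symbol to each route of Lemma~\ref{lem:routes}\;
\tcp{Follow the senders' walks}
\For{$h=\ell,\dots,1$}{
A symbol at $i$ goes to $s$ if its move in layer $h$ is a jump, and to $a$ if the move crosses $(a,b)$. Group these symbols, over all requests, by origin and destination, pad each group to whole blocks, and deliver them by \emph{one} call to $\Send_{h-1}$\;
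For each request and each bridge $\Dcal_i^h$ in turn, carry its crossing symbols from $a$ to $b$ in the fewest possible runs\;
}
\tcp{Follow the receivers' walks backwards}
\For{$h=1,\dots,\ell$}{
Perform line 4 and then line 3 for layer $h$ of the receivers' walks, with all directions reversed\;
}
For each request $(v,w)$, agent $w$ decodes its $2k$ symbols\;
}
\end{algorithm}

\begin{lemma}\label{lem:send}
If $s$ is normal, then $\Send_\ell$ correctly delivers every request whose two ends are normal. On $m$ requests it takes at most $\frac{21}2k(5^\ell-1)(m+n^2)$ rounds.
\end{lemma}
\begin{proof}
We use induction on $\ell$, the case $\ell=0$ being trivial. The recursive calls are legitimate, because the destination $s$ or $a$ in line~3 belongs to $\Scal_i^{h-1}$.

\textbf{Part 1 (number of runs):} Fix a request, one of its two sides, and a layer $h$. Let $p_i$ be the probability that the random walk on this side enters layer $h$ at $i$. By Lemma~\ref{lem:routes}, each entry of $\Dcal_i^h$ is used at most $\lceil20kp_i/|\Dcal_i^h|\rceil$ times, so this many runs suffice. The total number of entries in these runs is at most
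\begin{align}\label{eq:slots}
\sum_i\big(20kp_i+|\Dcal_i^h|\big)\le20k+n^3=21k,
\end{align}
where the sum is over the agents that have a bridge in layer $h$. In particular, these runs take at most $21k$ rounds.

\textbf{Part 2 (correctness):} Let $v,w,s$ be normal, and consider a route of the request $(v,w)$. Every agent that handles its symbol is $v$, $w$, $s$, or an end of an entry that it crosses. Suppose none of these entries is spoiled in the run that carries the symbol. Then all these agents are normal, the recursive calls between them are correct by induction, and the symbol arrives intact.

Otherwise, one of the two walks of the route crosses a spoiled entry. Charge the route to the first such entry along that walk, counted from its start at $v$ or $w$. This entry belongs to a bridge $\Dcal_i^h$ where $i$ is $v$, $w$, $s$, or an end of an earlier unspoiled entry. Thus $i$ is normal, and Definition~\ref{def:bridge} applies to the run. An entry carries at most one symbol per run. Summing~\eqref{eq:slots} over two sides and $\ell$ layers, the number of charged routes is at most
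\begin{align*}
2\ell\cdot\varepsilon\cdot21k\le k/2 .
\end{align*}
Hence $w$ decodes the correct block.

\textbf{Part 3 (rounds):} A recursive call carries at most $2km$ symbols in at most $n^2$ groups, so it has at most $2m+n^2$ requests. There are two calls for each $h$. By induction and Part~1, the number of rounds is at most
\begin{align*}
&2\sum_{h=1}^\ell\Big(\tfrac{21}2k(5^{h-1}-1)(2m+2n^2)+21km\Big)\\
&\qquad\le42k(m+n^2)\sum_{h=1}^\ell5^{h-1},
\end{align*}
which is the stated bound.
\end{proof}

We can now state the main result. Its proof uses Proposition~\ref{prop:construct}, which is proved independently in the next section.

\begin{theorem}\label{thm:main}
Suppose that either
\begin{enumerate}
\item[(i)] $F_a=0$, $F_e=F\ge1$, and $\rho(\Gcal)\ge84JF$, or
\item[(ii)] $\Gcal$ has no $504J$-separator.
\end{enumerate}
Then the following hold under every $(F_a,F_e)$-local attack.

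(a) A deterministic protocol delivers $n^3$ bits from any normal agent to all normal agents in $O(n^8)$ rounds, using $O(\log n)$-bit messages and polynomial computation.

(b) Let Assumption~\ref{assum:mdp} hold, and let Algorithm~\ref{alg:learn} use this protocol. If $\Acal=\emptyset$, then $\Qbf^i(t)\to\Qbf^*$ almost surely for every agent $i$. Otherwise, every normal agent $i$ almost surely satisfies
\begin{align}\label{eq:error}
\limsup_{t\to\infty}\|\Qbf^i(t)-\Qbf^*\|_\infty\le\frac{|\Acal|}n\cdot\frac{c_{\max}}{1-\gamma}.
\end{align}
\end{theorem}
\begin{proof}
(a) By Proposition~\ref{prop:construct}, all agents compute the same hierarchy rooted at the source $s$. By Lemma~\ref{lem:entropy}, they may call $\Send_J$ on the requests $(s,w)$, $w\ne s$. Since $\frac97\log5<3$, we have $5^J\le5n^3$. Lemma~\ref{lem:send} gives correctness and a bound of $105n^8$ rounds. There are $3^J$ calls in all, each with at most $2^J(n+n^2)$ requests, so the computation is polynomial.

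(b) The empirical means of each normal agent converge almost surely to $\bar c^i$, by the strong law for martingale differences of bounded variance. Every epoch ends after a fixed finite number of rounds, and by (a) the tables of normal agents are received exactly. Therefore $e=\limsup_t\|\tilde c^i-\bar c\|_\infty$ is zero if $\Acal=\emptyset$, and is at most $|\Acal|c_{\max}/n$ otherwise.

Let $\Qbf^\circ(t)$ follow line~7 along the same trajectory, with $\bar c$ in place of $\tilde c^i$. This is standard Q-learning in which every pair is updated infinitely often, with $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$. Hence $\Qbf^\circ(t)\to\Qbf^*$ almost surely~\cite{tsitsiklis}. Fix $e'>e$ and put
\begin{align*}
Z_{x,u}=\max\big\{0,\ |Q^i_{x,u}-Q^\circ_{x,u}|-e'/(1-\gamma)\big\}.
\end{align*}
For all large $t$ we have $\|\tilde c^i-\bar c\|_\infty\le e'$, so the updated coordinate satisfies
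\begin{align*}
Z_{x,u}(t+1)\le(1-\alpha)Z_{x,u}(t)+\alpha\gamma\|Z(t)\|_\infty .
\end{align*}
Thus $\|Z(t)\|_\infty$ is eventually nonincreasing and has a limit $\zeta$. Since $\sum\alpha=\infty$ for every pair, the same inequality gives $\zeta\le\gamma\zeta$, so $\zeta=0$. Letting $e'\downarrow e$ proves the claim.
\end{proof}

\begin{remark}
When $\Acal=\emptyset$, the value estimates converge to $\Vbf^*$ and all greedy policies are eventually optimal. No algorithm that is exact in this case can improve~\eqref{eq:error}. Indeed, give the normal agents cost $0$, and let the Byzantine agents act as normal agents of cost $c_{\max}$. The estimates must then converge to the right side of~\eqref{eq:error}, while $\Qbf^*=0$. Thus Theorem~\ref{thm:main} solves Problem~\ref{prob} up to the factor $O(\log n)$ in the budgets. \hfill$\bullet$
\end{remark}

\begin{remark}
The guarantee is asymptotic. Its constants and exponents are not optimized, and its hypotheses require large networks. For a small total budget on a redundant graph, the two-round filter of~\cite{lee1} is far cheaper. \hfill$\bullet$
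\end{remark}

\section{Construction of Relay Hierarchies}
\subsection{Known Graphs}
A hierarchy can be completed as long as each cut that it meets has a bridge. The next result shows that the only obstruction is a separator.

\begin{prop}\label{prop:construct}
Under either hypothesis of Theorem~\ref{thm:main}, a relay hierarchy with any given root can be computed in deterministic polynomial time. Under (i), all its bridges can be star bridges.
\end{prop}
\begin{proof}
It suffices to find a bridge for each $(v,\Scal,s)$ with $v\in\Scal$ and $s\notin\Scal$. Definition~\ref{def:hier} is then an algorithm on rational numbers of polynomial length, since each level multiplies a common denominator by at most $2n^{2n}$. Under (i), a star bridge exists by the definition of $\rho(\Gcal)$.

Under (ii), put $\lambda=168J$. Consider nonnegative variables $y_i$ for $i\in\Vcal$ and $y_e$ for $e\in\delta(\Scal)$, with $y_v=y_s=0$, subject to
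\begin{align*}
&y_a+y_b+y_{ab}\ge1&&\forall ab\in\delta(\Scal),\\
&\textstyle\sum_{a\in\Ncal_i}y_a\le\lambda F_a,\quad\sum_{e\ni i}y_e\le\lambda F_e&&\forall i\in\Vcal.
\end{align*}
If this system had a solution, the agents and edges of value at least $1/3$ would form a $3\lambda$-separator between $v$ and $s$. So it has none. By Farkas' lemma, linear programming finds nonnegative numbers $\pi_e,\eta_i,\theta_i$ with $\sum_{e\in\delta(\Scal)}\pi_e=1$ and
\begin{align*}
&\textstyle\sum_{e\ni a}\pi_e\le\sum_{i\in\Ncal_a}\eta_i&&\forall a\notin\{v,s\},\\
&\pi_{ab}\le\theta_a+\theta_b&&\forall ab\in\delta(\Scal),\\
&\textstyle F_a\sum_i\eta_i+F_e\sum_i\theta_i<1/\lambda .
\end{align*}

Let $\Dcal$ contain each edge $ab\in\delta(\Scal)$ with multiplicity
\begin{align*}
\min\big\{\lfloor n^2\pi_{ab}\rfloor,\ \lfloor n^2\theta_a\rfloor+\lfloor n^2\theta_b\rfloor\big\}\ge n^2\pi_{ab}-2 .
\end{align*}
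Since $|\delta(\Scal)|\le n^2/4$, we have $n^2/2\le|\Dcal|\le n^2$. Give each agent $i$ a supply of $\lfloor n^2\theta_i\rfloor$ batches, place the copies of $ab$ in distinct batches of $a$ or $b$, and discard the empty batches.

The edges of a batch share an agent, so at most $n^2F_e\sum_i\theta_i$ entries are attacked in a run. If $v,s\notin\Acal$, the number of entries with a Byzantine end is at most
\begin{align*}
\textstyle n^2\sum_{a\in\Acal}\sum_{i\in\Ncal_a}\eta_i\le n^2F_a\sum_i\eta_i .
\end{align*}
Hence fewer than $n^2/\lambda\le\varepsilon|\Dcal|$ entries are spoiled.
\end{proof}

We next compare our hypotheses with earlier conditions. A graph is \emph{$r$-robust} if, of any two disjoint nonempty sets of agents, one has a member with at least $r$ neighbors outside that set~\cite{leblanc}. In an \emph{$(r,r')$-redundant} graph, the pairs $i,j$ with $|(\Ncal_i\cup\{i\})\cap\Ncal_j|\ge r$ form a connected graph, and this quantity is at most $r'$ for all other pairs~\cite{lee1}.

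\begin{prop}\label{prop:robust}
An $r$-robust graph has $\rho(\Gcal)\ge r$, and it has no $\lambda$-separator if $r>\lambda(F_a+F_e)$. An $(r,r')$-redundant graph has $\rho(\Gcal)\ge r/2$.
\end{prop}
\begin{proof}
Applying robustness to the two sides of a cut gives $\rho(\Gcal)\ge r$. In a component left by a $\lambda$-separator, each agent has at most $\lambda(F_a+F_e)$ neighbors in $\Gcal$ outside the component. Two such components contradict robustness. In a redundant graph, every cut separates a pair $i,j$ with $|(\Ncal_i\cup\{i\})\cap\Ncal_j|\ge r$. Each member of this intersection gives a distinct cut edge at $i$ or at $j$.
\end{proof}

Thus Theorem~\ref{thm:main} gives exact learning under $F$-local edge attacks on every $84JF$-robust graph.

\begin{remark}
Consider the incidence graph of a projective plane of order $q$. It has $n=2(q^2+q+1)$ agents, degree $q+1$, and algebraic connectivity $\lambda_2=q+1-\sqrt q$. Every set with $|\Scal|\le n/2$ has $|\delta(\Scal)|\ge\lambda_2|\Scal|/2$, so the graph is $\lceil\lambda_2/2\rceil$-robust. Its girth is six. Hence it is not $(r,r')$-redundant for any $r\ge2$, and certified propagation stops at the neighbors of the source already for one fault. No protocol tolerates a total budget above $q/2=O(\sqrt n)$ edges. Theorem~\ref{thm:main} tolerates $\Theta(\sqrt n/\log n)$ attacked edges at every agent, that is, $\Theta(n^{3/2}/\log n)$ edges per round. \hfill$\bullet$
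\end{remark}

\subsection{Unknown and Time-Varying Graphs}\label{sec:unknown}
Under edge attacks, the agents can use a hierarchy without knowing it. They relay values together with their claimed paths, as in~\cite{dolev,pps}. They accept a value when no fractional attack can explain it, which is a linear program.

\begin{theorem}\label{thm:unknown}
Let the graph $\Gcal(t)$ be fixed during the rounds of each step $t$, with $\rho(\Gcal(t))\ge84JF$ and $F\ge1$. Suppose each agent knows only $n$, $F$, its own index, and the indices of its current neighbors. Under every $F$-local edge attack, all agents can exchange $L$-bit strings exactly within one step of $3^J-1=O(n^{2.04})$ rounds, with message length and computation $n^{O(\log^2n)}\operatorname{poly}(L)$. With this exchange in line~3 and under Assumption~\ref{assum:mdp}, Algorithm~\ref{alg:learn} gives $\Qbf^i(t)\to\Qbf^*$ almost surely for all $i$.
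\end{theorem}
\begin{proof}
For the analysis, fix a hierarchy of $\Gcal(t)$ with star bridges for each root. We define procedures $\Flood_\ell$, in which every agent offers a string of a common length, with two properties.
\begin{enumerate}
\item[(S)] A string accepted as coming from $v$ is the string of $v$.
\item[(L)] If $v$ and $w$ are $\ell$-linked in one of the hierarchies, then $w$ accepts the string of $v$.
\end{enumerate}
In $\Flood_0$, each agent accepts only its own string.

\textbf{Part 1 (procedure):} A \emph{record} is a sequence of agent indices together with a value. An agent's table has one slot for each sequence of the current length that ends in its own index. Initially $v$ holds only the sequence $(v)$, with its own string as the value.

The procedure has $4\ell$ stages. For $h=\ell,\dots,1$, it makes a call to $\Flood_{h-1}$ followed by an ordinary round. Then, for $h=1,\dots,\ell$, it makes an ordinary round followed by a call to $\Flood_{h-1}$. In a call, each agent offers its table. In an ordinary round, it sends its table to all neighbors. Its new table consists of the records in its own table and in every table that it accepted or received, with its index appended. A malformed table is read as empty.

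A \emph{fractional attack} assigns, in each of the $2\ell$ ordinary rounds, nonnegative weights to the unordered pairs of distinct agents, with total weight at most $F$ at each agent. The weight of a sequence is the sum of the weights of its hops in these rounds, where a repeated index has weight zero. Agent $w$ accepts a value from $v$ if no fractional attack gives weight at least $1$ to all final records at $w$ that start at $v$ and carry this value.

\textbf{Part 2 (property (S)):} Trace a record with a false value backwards. By induction, hops made in calls are correct. So one of its hops in an ordinary round is an edge attacked in that round. The actual attack therefore gives weight at least $1$ to all false records, and no false value is accepted.

\textbf{Part 3 (property (L)):} Each route for $(v,w)$ defines a sequence of $4\ell$ hops, as in Algorithm~\ref{alg:send}. If it avoids the actual attack, then by induction $w$ obtains a record with this sequence and the true value. Suppose a fractional attack prevents acceptance of the true value. Add the actual attack to it. The sum gives every route weight at least $1$, and it has weight at most $2F$ at each agent in each round.

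In each layer, a random walk crosses with probability at most $1/2$, and it then uses a uniform edge of a star with $84JF$ edges. So each of the two walks has expected weight at most $\ell\varepsilon$. The walks can be coupled to have the same endpoint with probability at least $\omega$. Hence $1/20=\omega\le2J\varepsilon=1/42$, a contradiction.

\textbf{Part 4 (cost):} By Lemma~\ref{lem:entropy}, $\Flood_J$ delivers every string to every agent. The round counts satisfy $r_0=0$ and $r_\ell=\sum_{h<\ell}2(r_h+1)$, so $r_\ell=3^\ell-1$. A table has at most $n^{4J}$ slots and the recursion has depth $J$. This bounds the messages and the linear programs as claimed. Convergence follows as in Theorem~\ref{thm:main}(b).
\end{proof}

\section{Limits of Exact Learning}
We now locate the threshold for unrestricted algorithms, and then show that efficient algorithms cannot come within a constant factor of it.

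Both lower bounds concern the following \emph{one-bit problem}. There is one state, and the two actions $0$ and $1$ are taken alternately. A known agent $s$ holds a bit $z$, and its cost is $0$ for action $z$ and $1$ for the other action. All other costs are zero. Learning the optimal policy amounts to learning $z$.

We use a covering argument in the style of~\cite{flm}. For $\Bcal\subseteq\Ecal$, let $\Gcal^\Bcal$ be the graph on $\Vcal\times\{0,1\}$ in which each edge $ab\in\Ecal$ joins $(a,z)$ to $(b,1-z)$ if $ab\in\Bcal$, and to $(b,z)$ otherwise.

\begin{lemma}\label{lem:cover}
Run a protocol for $\Gcal$ on $\Gcal^\Bcal$ without faults, where $(i,z)$ executes the program of $i$ and $(s,z)$ holds the bit $z$. For every $\Scal\subseteq\Vcal$, the copies $(i,\mathbf 1_\Scal(i))$ behave as in an execution on $\Gcal$ in which $s$ holds $\mathbf 1_\Scal(s)$ and only the edges of $\Bcal\triangle\delta(\Scal)$ are attacked.
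\end{lemma}
\begin{proof}
The chosen copies of two neighbors $a,b$ are adjacent exactly when $ab\notin\Bcal\triangle\delta(\Scal)$. On the other edges, the adversary supplies the messages of the unchosen copies, which it simulates.
\end{proof}

The next characterization adapts the classical cut arguments of~\cite{dolev,pelcpeleg,pps} to a mobile attack on edges.

\begin{prop}\label{prop:threshold}
With unrestricted messages and computation, exact learning under $F$-local edge attacks is possible if and only if $\rho(\Gcal)\ge2F+1$.
\end{prop}
\begin{proof}
Suppose $\delta(\Scal)$ is $2F$-local for some $\emptyset\ne\Scal\subsetneq\Vcal$. By K\H{o}nig's edge-coloring theorem, it is a disjoint union of two $F$-local sets $\Bcal_0$ and $\Bcal_1$. Take $s\in\Scal$, and apply Lemma~\ref{lem:cover} with $\Bcal=\Bcal_0$ to the sets $\emptyset$ and $\Scal$. The agents outside $\Scal$ behave identically for $z=0$ with $\Bcal_0$ attacked and for $z=1$ with $\Bcal_1$ attacked. So they cannot learn $\Qbf^*$ in both cases.

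Conversely, let $\rho(\Gcal)\ge2F+1$. To broadcast a bit from $s$, let every agent send its whole view of this broadcast to its neighbors for $n-1$ rounds. Take two executions with different bits, and let $\Scal$ be the set of agents whose views differ so far. Initially $\Scal=\{s\}$. If $\Scal\ne\Vcal$, then $\delta(\Scal)$ has $2F+1$ edges at one agent. In the next round one of them is attacked in neither execution, so $\Scal$ grows. Hence every final view determines the bit. Algorithm~\ref{alg:learn} now converges as in Theorem~\ref{thm:main}(b).
\end{proof}

Recall that $\mathrm{UP}$ is the class of $\mathrm{NP}$ languages that have a verifier with at most one witness per input. The assumption $\mathrm P\ne\mathrm{UP}$ is equivalent to the existence of injective worst-case one-way functions~\cite{gs}, and it holds if integers cannot be factored in polynomial time. A \emph{polynomial-time protocol} is a single deterministic program that takes $\Gcal$, $s$, the agent's index and its local observations, and halts within polynomially many rounds and computation steps.

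We need one fact about Boolean functions. A function has \emph{sensitivity} at most $K$ if, at every input, at most $K$ single-coordinate flips change its value. Simon~\cite{simon} proved that such a function depends on at most $K4^K$ coordinates. Our graph uses the long code~\cite{bgs} on assignments to small sets of variables, and its decoding is related to the combinatorial gap theorem of~\cite{barto}.

\begin{theorem}\label{thm:hard}
Suppose $\mathrm P\ne\mathrm{UP}$, and fix any integer $K\ge1$. No polynomial-time protocol solves the one-bit problem
\begin{enumerate}
\item[(a)] on all graphs with $\rho(\Gcal)\ge K$ under $1$-local edge attacks, even if the attacked matching never changes, or
\item[(b)] on all graphs without a $K$-separator under $(1,0)$-local attacks.
\end{enumerate}
\end{theorem}
\begin{proof}
We encode two disjoint languages in a graph, show that its cut degree is at least $K$, and then use a protocol to tell the languages apart.

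\textbf{Part 1 (formulas):} Take a language in $\mathrm{UP}\setminus\mathrm P$, with witnesses padded to a fixed polynomial length. For $z\in\{0,1\}$, let $L_z$ be the set of pairs $\xi=(y,j)$ such that $y$ has a witness whose $j$-th bit is $z$. These sets are disjoint. No polynomial-time algorithm outputs $z$ on every $\xi\in L_z$ for both $z$, since one could then recover and check the witness.

Fix the length of $\xi$. Introducing a variable for each gate of the verifying circuits gives 3-CNF formulas $\varphi_z$ on variable sets $W_z$. The common variables $I=W_0\cap W_1$ hold $\xi$. An assignment $\xi$ to $I$ has exactly one extension satisfying $\varphi_z$ if $\xi\in L_z$, and none otherwise. By copying the inputs, we may assume that every clause has a variable outside $I$.

\textbf{Part 2 (graph):} Put $\kappa=K4^K$ and $d=2\kappa$. A \emph{window} is a subset $T$ of $W_0$ or of $W_1$ with $|T|\le\kappa+(\kappa+1)d$. Let $\Omega_T$ be the set of assignments to $T$ that satisfy all clauses contained in $T$. The graph $\Gcal$ is the union of the following pieces.
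\begin{itemize}
\item For each window $T$, there is a \emph{cube} on the vertices $(T,P)$, $P\subseteq\Omega_T$. Two of them are adjacent if their sets $P$ differ in one element.
\item For all windows $T\subsetneq T'$ and each $P\subseteq\Omega_T$, let $P'=\{\sigma\in\Omega_{T'}\mid\sigma|_T\in P\}$. There is a \emph{tie}, which is a clique on $(T,P)$, $(T',P')$ and $2K$ new vertices.
\end{itemize}
As $K$ is constant, $\Gcal$ is computable in polynomial time. Let $\Gcal_0$ consist of the pieces whose windows lie in $W_0$. Let $\Gcal_1$ consist of the other pieces and all vertices $(T,P)$ with $T\subseteq I$. Their edge sets $\Ecal_0,\Ecal_1$ partition $\Ecal$. Their common vertices are the $(T,P)$ with $T\subseteq I$.

\textbf{Part 3 ($\rho(\Gcal)\ge K$):} Suppose $\delta(\Scal)$ is $(K-1)$-local for some $\emptyset\ne\Scal\subsetneq\Vcal$. This cut splits no tie. So the functions $f_T(P)=\mathbf 1_\Scal((T,P))$ satisfy $f_T(P)=f_{T'}(P')$. Each $f_T$ is a Boolean function with coordinates $\Omega_T$ and sensitivity below $K$. Let $R_T\subseteq\Omega_T$ be the set of coordinates on which it depends, so $|R_T|\le\kappa$. For $T\subseteq T'$, the function $f_T$ arises from $f_{T'}$ by substituting coordinate $\sigma|_T$ for each coordinate $\sigma$. This gives two facts.
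\begin{enumerate}
\item[(A)] Every member of $R_T$ extends to a member of $R_{T'}$.
\item[(B)] If the members of $R_{T'}$ have distinct restrictions to $T$, then $R_T$ is the set of these restrictions.
\end{enumerate}
We also use that any $m\ge1$ distinct assignments remain distinct on some set of fewer than $m$ variables. Such a set is found by repeatedly adding a variable that distinguishes a pair not yet distinguished.

If all $R_T$ were empty, every $f_T$ would equal the constant $f_\emptyset$, and $\Scal$ would be $\emptyset$ or $\Vcal$. So by (B) there is a window $T^\circ$ with $|T^\circ|<\kappa$ and $R_{T^\circ}\ne\emptyset$.

For each $z$, start from $T=T^\circ$ if $T^\circ\subseteq W_z$, and from $T=\emptyset$ otherwise. As long as adding at most $d$ variables of $W_z$ to $T$ increases $|R_T|$, add them. This happens at most $\kappa$ times, so all sets considered are windows. Call the result $T_z$.

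Let $T'$ be $T_z$ with at most $d$ further variables of $W_z$. By (A) and the stopping rule, restriction is a bijection from $R_{T'}$ to $R_{T_z}$. Extend each $\sigma\in R_{T_z}$ to an assignment $\hat\sigma$ on $W_z$, giving each variable $j$ its value in the unique extension of $\sigma$ in $R_{T_z\cup\{j\}}$. By (A), the unique extension of $\sigma$ in $R_{T'}$ is $\hat\sigma|_{T'}$. Choosing $T'$ to contain any given clause shows that $\hat\sigma$ satisfies $\varphi_z$. Let $\Sigma_z$ be the set of these assignments. At least one of $\Sigma_0,\Sigma_1$ is nonempty.

Satisfying extensions are unique, and $L_0\cap L_1=\emptyset$. So the at most $2\kappa$ members of $\Sigma_0$ and $\Sigma_1$ have pairwise distinct restrictions to $I$, and hence to some $T^*\subseteq I$ with $|T^*|<d$. Applying (B) to $T^*\subseteq T_z\cup T^*$ for both $z$ gives
\begin{align*}
\Sigma_0|_{T^*}=R_{T^*}=\Sigma_1|_{T^*}.
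\end{align*}
The two outer sets are disjoint and not both empty, a contradiction.

\textbf{Part 4 (proof of (a)):} Suppose the protocol exists. Let $s=(\emptyset,\Omega_\emptyset)$ and $w=(\emptyset,\emptyset)$, where $\Omega_\emptyset$ contains only the empty assignment. Given $\xi$, compute
\begin{align*}
\Ycal=\{(T,P)\mid T\subseteq I,\ \xi|_T\in P\},\qquad\Bcal=\delta(\Ycal)\cap\Ecal_0 .
\end{align*}
Then $s\in\Ycal$ and $w\notin\Ycal$. Simulate the protocol on $\Gcal^\Bcal$ as in Lemma~\ref{lem:cover}, up to its time bound, and return the output of $(w,0)$. This takes polynomial time and uses no witness.

Let $\xi\in L_z$, with satisfying extension $\sigma$. Let $\Scal_z$ contain the vertices $(T,P)$ with $T\subseteq W_z$ and $\sigma|_T\in P$, together with the new vertices of the ties of $\Gcal_z$ between them. No tie of $\Gcal_z$ is split, and the cube of $T$ is cut only along the coordinate $\sigma|_T$. Hence $\delta(\Scal_z)\cap\Ecal_z$ is a matching. The common vertices of $\Gcal_0$ and $\Gcal_1$ that lie in $\Scal_z$ are exactly those of $\Ycal$.

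If $z=0$, take $\Scal=\Scal_0\setminus\Ycal$. This set avoids $\Gcal_1$, so $\Bcal\triangle\delta(\Scal)=\delta(\Scal_0)\cap\Ecal_0$, and $s\notin\Scal$. If $z=1$, take $\Scal=\Scal_1$. Then $\delta(\Scal)\cap\Ecal_0=\Bcal$, so $\Bcal\triangle\delta(\Scal)=\delta(\Scal_1)\cap\Ecal_1$, and $s\in\Scal$. In both cases $w\notin\Scal$. By Lemma~\ref{lem:cover}, the copy $(w,0)$ takes part in an execution on $\Gcal$ in which $s$ holds $z$ and a fixed matching is attacked. By Part~3 the protocol is correct on $\Gcal$, so the output is $z$. This contradicts Part~1.

\textbf{Part 5 (proof of (b)):} Take any $\Gcal$ with $\rho(\Gcal)\ge K+1$. Replace each agent by a clique of $K+2$ agents, and each edge by a new agent adjacent to both of its cliques. Removing a $K$-local set of agents leaves a survivor in each clique and removes at most $K$ edge-agents at each clique. Since $\rho(\Gcal)>K$, what remains is connected. So the new graph has no $K$-separator for the budgets $(1,0)$.

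A protocol for the new graph can be run on $\Gcal$. Each agent simulates its clique, and one end of each edge simulates the edge-agent. An attack on a fixed matching changes only messages to or from the corresponding edge-agents, which form a $1$-local set and can be regarded as Byzantine. A protocol as in (b) would thus contradict (a) for $K+1$.
\end{proof}

\begin{remark}
The NP-hardness result of~\cite{pps} concerns protocols that never accept a false value on any graph and that decide whenever the exponential protocol does. Theorem~\ref{thm:hard} applies to arbitrary polynomial-time protocols, which need to be correct only on graphs with a margin of $K$. For $K\ge3$, Proposition~\ref{prop:threshold} shows that every instance in part (a) is solvable, so the barrier is computational. \hfill$\bullet$
\end{remark}

\section{Conclusion}
Exact distributed Q-learning under $F$-local edge attacks is possible precisely when the cut degree is at least $2F+1$. Relay hierarchies make the overhead polynomial at cut degree $O(F\log n)$, and hence on all graphs of that robustness. They give the same logarithmic guarantee for reliable communication against locally bounded Byzantine agents. Unless $\mathrm P=\mathrm{UP}$, no constant factor suffices in either model. Two questions remain open: the exact growth of the necessary factor, which we place between unbounded and logarithmic, and whether polynomial overhead is possible under edge attacks when the graph is unknown.

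\end{document}
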